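\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On the limit laws of the Metropolis--Hastings importance sampling estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolis--Hastings (MH) importance sampling estimator is a weighted average of all states proposed by the MH algorithm. Rudolf and Sprungk proved that it is asymptotically normal if a certain variance is finite. We show that this condition is also necessary, and we prove a Berry--Esseen bound of optimal order. The bound requires no spectral gap, drift condition or mixing rate. In stationarity it depends on the problem only through two moments of order $q\in(2,3]$, one of the weighted integrand and one of the weights. For infinite variance we give a criterion under which the estimator has the same limit law as under independent sampling. For the Gaussian random walk on a standard normal target this yields stable limits and exact rates whenever the proposal variance is below $3/2$. Finally, a mean squared error bound conjectured by Rudolf and Sprungk is shown to fail for every sample size and to hold in the limit.
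\end{abstract}

\section{Introduction}

\emph{Motivation.}
Let $\mu$ be a probability measure on $(G,\mathcal G)$ with density $\pi=\rho/Z$ w.r.t.\ a $\sigma$-finite measure $\mu_0$, where $\rho$ can be evaluated and $Z$ is unknown. We want to compute $\mu(f):=\int f\,\d\mu$ for $f\in L^1(\mu)$. In state $X_k$ the MH algorithm proposes a point $Y_k$ from a kernel $P(X_k,\cdot)$ with density $p(X_k,\cdot)$, and it evaluates $\rho(Y_k)$ whether or not $Y_k$ is accepted. All these evaluations enter the \emph{MH importance sampling estimator}
\[
 A_n(f):=\frac{\sum_{k=1}^n w(X_k,Y_k)f(Y_k)}{\sum_{k=1}^n w(X_k,Y_k)},
 \qquad w(x,y):=\frac{\pi(y)}{p(x,y)},
\]
in which $Z$ cancels. Put
\[
 \nu(\d x\,\d y):=\mu(\d x)P(x,\d y),\quad
 h_f(x,y):=w(x,y)(f(y)-\mu(f)),\quad \sigma^2:=\nu(h_f^2).
\]
The main theorem of Rudolf and Sprungk \cite[Theorem~15]{RS} is the central limit theorem (CLT)
\begin{equation}\label{eq:RS}
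 \sigma^2<\infty\quad\Longrightarrow\quad
 \sqrt n\,(A_n(f)-\mu(f))\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).
\end{equation}
Independent pairs $(X_k,Y_k)\sim\nu$ would give the same limit.

This leaves two issues. First, the mixing of the chain is absent from $\sigma^2$, but it could still determine how large $n$ must be before \eqref{eq:RS} is accurate. Second, $\sigma^2$ is often infinite. This happens already when the mean of a standard normal target in dimension $d\ge4$ is estimated with the usual random walk step size $2.38/\sqrt d$.

\emph{Main results.}
We work under the positivity assumption on $p$ used in \cite{RS}.
\begin{itemize}
\item Theorem~\ref{thm:nec}: If $\sigma^2=\infty$, then $\sqrt n\,|A_n(f)-\mu(f)|\to\infty$ in probability. Thus $\sigma^2<\infty$ is necessary and sufficient for a CLT at rate $\sqrt n$.
\item Theorem~\ref{thm:BE}, our central result: For $q\in(2,3]$ and every $n$,
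\[
 \sup_{z\in\mathbb R}\Big|\P\Big(\frac{\sqrt n\,(A_n(f)-\mu(f))}{\sigma}\le z\Big)-\Phi(z)\Big|
 \le \frac{C_q\,\Gamma}{n^{q/2-1}}\Big(\frac{\nu(|h_f|^q)}{\sigma^q}+\nu(w^q)\Big).
\]
Here $\Phi$ is the standard normal distribution function and $C_q$ depends only on $q$. The factor $\Gamma$ equals one in stationarity and is explicit for warm and for deterministic starts. The order in $n$ is optimal, and $\nu(w^q)$ cannot be replaced by a lower moment.
\item Theorem~\ref{thm:stable}: For general normalizations, a condition on the weights ensures that $A_n(f)$ has the same limit laws as under independent sampling from $\nu$. This contains \eqref{eq:RS} and also gives stable limits.
\item Proposition~\ref{prop:mse}: The mean squared error bound $\sigma^2/n$ conjectured in \cite[Remark~21]{RS} is false for every $n$, but correct asymptotically.
\end{itemize}
The proofs rest on the identity
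\begin{equation}\label{eq:identity}
 \alpha(x,y)P(x,\d y)=\frac{\mu(\d y)}{W(x,y)},\qquad W(x,y):=\max\{w(x,y),w(y,x)\},
\end{equation}
where $\alpha$ is the acceptance probability. It shows that the chain can mix slowly only if the weights are large. We turn this into energy estimates for conditional characteristic functions.

\emph{Related literature.}
A version of $A_n$ with known normalizing constant goes back to Casella and Robert \cite{CR}. Schuster and Klebanov \cite{SK} use mixture weights and prove a CLT for an idealized form of their estimator under geometric ergodicity. Aeckerle-Willems et al.\ \cite{AKW} give non-asymptotic error bounds for a two-stage method whose proposal is fitted to a geometrically ergodic chain. For independent proposals, Deligiannidis et al.\ \cite{DJKW} bound the bias and the moments of self-normalized importance sampling with unbounded weights. For $A_n$ with state-dependent proposals we know of no limit theorem beyond those of \cite{RS}.

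The sums $\sum_k h_f(X_k,Y_k)$ form a martingale, a structure familiar from adaptive importance sampling \cite{DP}. For general martingales third moments do not give the rate $n^{-1/2}$, see Bolthausen \cite{Bo1} and Renz \cite{Re}. For Harris chains Bolthausen \cite{Bo2} obtains this rate under mixing and moment conditions, with a constant that depends on the chain. The recent bound of Wu et al.\ \cite{WLKR} for martingales generated by Markov chains assumes a spectral gap. The stable limit theorems of \cite{JKO,EJV} assume geometric ergodicity or a spectral gap. The latter paper also needs the transition operator to be uniformly integrable in $L^2$, which rejections rule out when $\mu$ has no atoms. Characterizations of the CLT for Harris chains in terms of regeneration blocks can be found in \cite{Ch}.

We borrow three ideas. Perturbing the transition operator by $e^{ith}$ is Nagaev's method \cite{Na}. For independent proposals \eqref{eq:identity} is well known, and Andrieu et al.\ \cite{ALPW} derive weak Poincar\'e inequalities from it. Deducing polynomial decay from such an inequality is the Nash-type argument of Liggett \cite{Li}.

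\emph{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the main results and their proofs. In Section~\ref{sec:ex} we treat the Gaussian random walk and examine the sharpness of the assumptions. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Metropolis--Hastings algorithm}

Let $\mathcal G$ be countably generated and $G_+:=\{\pi>0\}$. The following is assumed throughout.

\begin{assumption}
The density $p$ is jointly measurable, and $p(x,y)>0$ for all $x\in G$ and $y\in G_+$. The initial state $X_1$ lies in $G_+$.
\end{assumption}

Given $X_k=x$, the algorithm draws $Y_k=y$ from $P(x,\cdot)$. With probability
\[
 \alpha(x,y):=\min\Big\{1,\frac{\pi(y)p(y,x)}{\pi(x)p(x,y)}\Big\}
\]
it sets $X_{k+1}=y$, and otherwise $X_{k+1}=x$. The chain stays in $G_+$. Its kernel $K$ is $\mu$-reversible, and $K(x,A)>0$ whenever $\mu(A)>0$. By \cite[Theorem~1 and Corollary~2]{Ti},
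\begin{equation}\label{eq:TV}
 \|\eta K^n-\mu\|_{\mathrm{TV}}\to0
\end{equation}
for every initial distribution $\eta$ on $G_+$. We write $\E_\eta$ or $\E_x$ to indicate the start.

We set $w(x,y):=0$ for $y\notin G_+$, so that
\begin{equation}\label{eq:change}
 w(x,y)P(x,\d y)=\mu(\d y).
\end{equation}
For $x,y\in G_+$ we have $\alpha(x,y)=w(x,y)/W(x,y)$, and proposals outside $G_+$ are rejected. This gives \eqref{eq:identity} for $x\in G_+$. Define
\[
 D_n:=\frac1n\sum_{k=1}^n w(X_k,Y_k),\qquad M_n(h):=\sum_{k=1}^n h(X_k,Y_k).
\]
Then $D_n\to1$ almost surely, see the proof of \cite[Theorem~14]{RS}. If $D_n=0$ we put $A_n(f):=f(X_1)$. In all cases
\begin{equation}\label{eq:ratio}
 M_n(h_f)=nD_n\,(A_n(f)-\mu(f)).
\end{equation}

\subsection{Auxiliary inequalities}

Esseen's smoothing inequality \cite[Section~XVI.3]{Fe} gives, for a real random variable $S$ and $T>0$,
\begin{equation}\label{eq:Esseen}
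 \sup_z|\P(S\le z\sqrt n)-\Phi(z)|\le\int_0^T\big|\E e^{itS}-e^{-nt^2/2}\big|\frac{\d t}{t}+\frac{4}{T\sqrt n}.
\end{equation}
We also need two elementary facts.

\begin{lemma}\label{lem:elem}
\begin{enumerate}[(a)]
\item For $q>2$ there are $c,C>0$ such that for all $a,b\in\mathbb C$
\[
 c|b|^q\le|a+b|^q-|a|^q-q|a|^{q-2}\operatorname{Re}(\bar ab)\le C(|a|^{q-2}|b|^2+|b|^q).
\]
\item Let $r,\theta>0$ and $k\ge1$. If $x_0,\dots,x_k\ge0$ satisfy $x_{j+1}\le x_j-\theta x_j^{1+1/r}$ for $j<k$, then $x_k\le(r/(\theta k))^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{To (a):} The Hessian of $|z|^q$ has eigenvalues $q|z|^{q-2}$ and $q(q-1)|z|^{q-2}$. So the middle term is comparable to $|b|^2\int_0^1(1-s)|a+sb|^{q-2}\d s$. Now use that $|a+sb|\le|a|+|b|$, and that $|a+sb|\ge|b|/4$ outside an interval of length $1/2$.

\textbf{To (b):} We may assume $x_k>0$. Convexity of $x\mapsto x^{-1/r}$ gives $x_{j+1}^{-1/r}\ge x_j^{-1/r}+\theta/r$. Sum over $j$.
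\end{proof}

\section{Limit theory for the MH importance sampling estimator}\label{sec:main}

\subsection{The weights and the MH kernel}

We denote by $(X,Y,X')$ one stationary step of the algorithm, that is, $(X_1,Y_1,X_2)$ with $X_1\sim\mu$. For functions of one variable $\|\cdot\|_r$ is the norm of $L^r(\mu)$. For functions of two variables it is the norm of $L^r(\mu\otimes\mu)$, not that of $L^r(\nu)$.

\begin{lemma}\label{lem:poincare}
\begin{enumerate}[(a)]
\item If $F_n\ge0$ and $\E F_n(X,X')\to0$, then $F_n\to0$ in $\mu\otimes\mu$-measure.
\item Let $q>2$, $r=q-1$ and $F\colon G^3\to\mathbb C$. Then
\[
 \|F(x,y,y)\|_r^q\le(2\nu(w^q))^{1/r}\,\E|F(X,Y,X')|^q.
\]
\item For $x\in G_+$ define
\[
 \tau(x):=\inf\big\{s>0:\mu(\{y:W(x,y)\le s\})\ge3/4\big\}\in(0,\infty).
\]
For $u,u'\colon G\to\mathbb C$ of modulus at most one there is a $z\in\mathbb C$ with $|z|\le2$ and
\[
 \mu(|u-z|^2/\tau)\le4\,\E|u(X)-u'(X')|^2 .
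\]
\end{enumerate}
\end{lemma}
\begin{proof}
Keeping only the accepted moves, \eqref{eq:identity} gives for $F\ge0$
\begin{equation}\label{eq:key}
 \E F(X,Y,X')\ge\iint\frac{F(x,y,y)}{W(x,y)}\,\mu(\d x)\mu(\d y).
\end{equation}
Since $W$ is finite, (a) follows.

\textbf{To (b):} H\"older's inequality w.r.t.\ $\mu\otimes\mu$ gives
\[
 \iint|F|^r\le\Big(\iint|F|^q/W\Big)^{r/q}\Big(\iint W^r\Big)^{1/q}.
\]
By \eqref{eq:change}, $\iint W^r\le2\iint w^r=2\nu(w^q)$. Now apply \eqref{eq:key}.

\textbf{To (c):} Real and imaginary parts can be treated separately, so let $u,u'$ be real. Let $z$ be a median of $u'$ under $\mu$. For fixed $x$, the inequality $|u(x)-u'(y)|\ge|u(x)-z|$ holds for $y$ in a set of measure at least $1/2$. On a subset of measure at least $1/4$ we also have $W(x,y)\le\tau(x)$. Apply \eqref{eq:key}.
\end{proof}

Call $h\colon G^2\to\mathbb R$ \emph{admissible with constant $\kappa<\infty$} if for all $x\in G_+$
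\[
 \int h(x,y)P(x,\d y)=0,\qquad\int|h(x,y)|P(x,\d y)\le\kappa .
\]
By \eqref{eq:change}, $h_f$ is admissible with $\kappa=\mu(|f-\mu(f)|)=\nu(|h_f|)$, and $w-1$ is admissible with $\kappa=2$. Fix an admissible $h$ and $t\in\mathbb R$. We write $M_n=M_n(h)$, and inside expectations $h$ stands for $h(X,Y)$. Put
\[
 \psi(x):=\int(1-e^{ith(x,y)})P(x,\d y),\qquad\varphi:=\nu(e^{ith})=1-\mu(\psi).
\]
Admissibility gives
\begin{equation}\label{eq:psi}
 |\psi(x)|\le\kappa|t|,\qquad|\psi(x)|\le\int\min\{t^2h^2,2|th|\}\,P(x,\d y).
\end{equation}
Given $u_0\colon G\to\mathbb C$ with $|u_0|\le1$, define recursively
\begin{equation}\label{eq:u}
 u_{k+1}(X'):=\E[e^{ith}u_k(X)\mid X'],\qquad m_k:=\mu(u_k),\qquad\tilde u_k:=u_k-m_k .
\end{equation}
Then $|u_k|\le1$ for all $k$.

\begin{lemma}\label{lem:cf}
\begin{enumerate}[(a)]
\item We have $m_n=\E_\mu[u_0(X_1)e^{itM_n}]$ and $m_{k+1}=\varphi m_k-\mu(\tilde u_k\psi)$. Hence
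\begin{equation}\label{eq:duhamel}
 |m_n-m_0\varphi^n|\le\sum_{k=0}^{n-1}|\varphi|^{n-1-k}\,|\mu(\tilde u_k\psi)|.
\end{equation}
\item If $t_n\to0$, then $\E_\eta e^{it_nM_n}-\E_\mu e^{it_nM_n}\to0$ for every initial distribution $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{To (a):} Induction and the Markov property give
\[
 \mu(u_kg)=\E_\mu[u_0(X_1)e^{itM_k}g(X_{k+1})]
\]
for all bounded $g$. Take $g=1$ for the first claim. Moreover, $m_{k+1}=\E[e^{ith}u_k(X)]=\mu(u_k(1-\psi))$, which is the recursion.

\textbf{To (b):} Deleting the first $j$ summands of $M_n$ changes each expectation by at most $j\kappa|t_n|$. Afterwards the two expectations differ by at most $2\|\eta K^j-\mu\|_{\mathrm{TV}}$. Let $n\to\infty$ and use \eqref{eq:TV}.
\end{proof}

\subsection{Necessity of finite variance}

\begin{theorem}\label{thm:nec}
Let $f\in L^1(\mu)$ and $\sigma^2=\infty$. Then, for every initial distribution,
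\[
 \sqrt n\,|A_n(f)-\mu(f)|\to\infty\quad\text{in probability}.
\]
Together with \eqref{eq:RS}, this shows that $\sqrt n\,(A_n(f)-\mu(f))$ converges in distribution if and only if $\sigma^2<\infty$.
\end{theorem}
\begin{proof}
Let $h=h_f$. It suffices to show that
\begin{equation}\label{eq:vanish}
 \E_\mu e^{i\theta M_n/\sqrt n}\to0\qquad\text{for all }\theta\ne0.
\end{equation}
Indeed, Lemma~\ref{lem:cf}(b) extends this to any start. Integration over $\theta$ w.r.t.\ $\mathcal N(0,1)$ then gives $\E e^{-M_n^2/(2n)}\to0$, and \eqref{eq:ratio} finishes the proof.

Fix $\theta\neq0$ and put $t=\theta/\sqrt n$ and $g_k(x):=\E_xe^{itM_k}$. Suppose that $|\mu(g_n)|\ge\epsilon>0$ along a subsequence. All limits below are taken along it. The variables
\[
 R_k:=e^{ith}g_k(X')-g_{k+1}(X)
\]
satisfy $\E[R_k\mid X]=0$ and $\E|R_k|^2=\|g_k\|_2^2-\|g_{k+1}\|_2^2$. So there is a $k=k(n)<n$ with $\E|R_k|^2\le1/n$, and $\|g_k\|_2\ge\|g_n\|_2\ge\epsilon$. Write $g=g_k$ and $R=R_k$.

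Since $g_k(x)-g_{k+1}(x)=\E_x[e^{itM_k}\psi(X_{k+1})]$, dominated convergence and \eqref{eq:psi} give $\|g_k-g_{k+1}\|_1\le\|\psi\|_1=o(n^{-1/2})$. Also $\sqrt n(e^{ith}-1)\to i\theta h$ in $L^1(\nu)$. With $H:=\sqrt n\,g$ we therefore have
\begin{equation}\label{eq:R}
 \sqrt n\,R=H(X')-H(X)+i\theta h\,g(X')+o_{L^1}(1).
\end{equation}
In particular $\E|g(X')-g(X)|\to0$. By Lemma~\ref{lem:poincare}(a) and $|g|\le1$, we may pass to a further subsequence along which $g$ converges in $L^2(\mu)$ to a constant $a$. Then $|a|\ge\epsilon$ and $h\,g(X')\to ah$ in $L^1$. Conditioning \eqref{eq:R} on $X$ now yields $\|KH-H\|_1\to0$.

Let $U$ be the real or the imaginary part of $H$, minus a median. By reversibility,
\[
 \E\big[(U(X)-U(X'))(\arctan U(X)-\arctan U(X'))\big]=2\mu\big((U-KU)\arctan U\big)\to0.
\]
The integrand on the left is non-negative. For $s>0$ it is at least $s\arctan s$ when $U(X)>s$ and $U(X')\le0$. Lemma~\ref{lem:poincare}(a) gives $\mu(U>s)\mu(U\le0)\to0$, hence $\mu(U>s)\to0$. Likewise $\mu(U<-s)\to0$. Consequently $H(X')-H(X)\to0$ in probability.

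By \eqref{eq:R}, $\sqrt n\,R\to i\theta ah$ in probability. Fatou's lemma gives $\theta^2\epsilon^2\nu(h^2)\le1$, which contradicts $\sigma^2=\infty$. This proves \eqref{eq:vanish}.
\end{proof}

\begin{remark}
Let $P(x,\cdot)=\mathcal N(x,s^2I_d)$, and suppose that $\int e^{\epsilon|x|^2}\mu(\d x)=\infty$ for all $\epsilon>0$, as for Laplace or Student targets. Then $\int w(x,y)\mu(\d x)=\infty$ for every $y\in G_+$. So $A_n(f)$ misses the rate $n^{-1/2}$ for every step size and every $f$ that is not $\mu$-a.e.\ constant.
\end{remark}

\subsection{Berry--Esseen bound}

In this section $q\in(2,3]$ and $r:=q-1$. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line. Until Theorem~\ref{thm:BE} we assume that
\begin{equation}\label{eq:standing}
 h\text{ is admissible with }\kappa=4,\qquad\nu(h^2)=1,\qquad L:=\nu(|h|^q)+\nu(w^q)<\infty .
\end{equation}
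Note that $L\ge2$. We consider $t\ne0$ such that
\[
 \delta:=L|t|^{q-2}\le\delta_0,
\]
where $\delta_0\le1/16$ will be chosen depending only on $q$. With $B:=L^{1/r}$ we have
\begin{equation}\label{eq:scales}
 |t|\le\delta,\qquad(B|t|)^r=\delta|t|,\qquad B|t|\le\delta .
\end{equation}
For the functions in \eqref{eq:u} we abbreviate
\[
 \gamma_k:=|m_k|,\qquad y_k:=\frac{\|\tilde u_k\|_r}{B|t|},\qquad
 E_k:=\E|e^{ith}u_k(X)-u_{k+1}(X')|^q.
\]

We first bound the terms in \eqref{eq:duhamel}. Let $v(x):=\int h^2P(x,\d y)$. H\"older's inequality w.r.t.\ the measure $|h|P(x,\d y)$ gives $v(x)^r\le4^{r-1}\int|h|^qP(x,\d y)$, so $\|v\|_r\le2B$. By \eqref{eq:psi},
\[
 |\psi|\le(4|t|)^{2-r}(t^2v)^{r-1}\le4|t|^rv^{r-1}.
\]
Another application of H\"older's inequality yields
\begin{equation}\label{eq:cov}
 |\mu(\tilde u_k\psi)|\le4|t|^r\|\tilde u_k\|_r\|v\|_r^{r-1}\le8\delta t^2y_k .
\end{equation}
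Taylor's formula gives $|\varphi-1+t^2/2|\le\nu(|th|^q)\le\delta t^2$. With Lemma~\ref{lem:cf}(a) it follows that
\begin{equation}\label{eq:gamma}
 |\varphi|\le\lambda:=1-t^2/4,\qquad\gamma_{k+1}\le\lambda\gamma_k+8\delta t^2y_k .
\end{equation}
It remains to control $y_k$. The next lemma bounds it by $E_k$. The one after shows that $E_k$ acts as a dissipation term for $\|\tilde u_k\|_q^q$.

\begin{lemma}\label{lem:diss}
We have $\delta t^2y_k^q\le C(E_k+\delta t^2\gamma_k^q)$.
\end{lemma}
\begin{proof}
Let $J:=\|u_k(x)-u_{k+1}(y)\|_r$. By Jensen's inequality, $\|u_{k+1}-m_k\|_r\le J$ and $\|\tilde u_k\|_r\le2\|u_k-m_{k+1}\|_r\le2J$. For $a,b,m\in\mathbb C$ and $\vartheta\in\mathbb R$,
\begin{align*}
 |a-b|&\le|e^{i\vartheta}a-b|+|e^{i\vartheta}-1|\min\{|a|,|b|\}\\
 &\le|e^{i\vartheta}a-b|+|e^{i\vartheta}-1|\big(|m|+|a-m|^{1/2}|b-m|^{1/2}\big).
\end{align*}
We apply this with $a=u_k(x)$, $b=u_{k+1}(y)$, $m=m_k$ and $\vartheta=th(x,y)$, and take norms.

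By \eqref{eq:change}, $\|h\|_r^r=\nu(w|h|^r)\le L$. Hence $\|e^{ith}-1\|_r\le B|t|$ and $\|e^{ith}-1\|_{2r}\le(2B|t|)^{1/2}$. Since $\mu\otimes\mu$ is a product measure,
\[
 \big\||a-m|^{1/2}|b-m|^{1/2}\big\|_{2r}=\|\tilde u_k\|_r^{1/2}\|u_{k+1}-m_k\|_r^{1/2}\le\sqrt2\,J.
\]
Lemma~\ref{lem:poincare}(b) and the Cauchy--Schwarz inequality now give
\[
 J\le(2BE_k)^{1/q}+B|t|\gamma_k+2(B|t|)^{1/2}J .
\]
The last term is at most $J/2$ by \eqref{eq:scales}. As $B^{q-1}|t|^q=\delta t^2$, we obtain
$y_k\le4(2E_k/(\delta t^2))^{1/q}+4\gamma_k$.
\end{proof}

\begin{lemma}\label{lem:energy}
If $\delta_0$ is small enough, there is a constant $C_1$, depending only on $q$, such that
$F_k:=\delta^{-1}\|\tilde u_k\|_q^q+8C_1\gamma_k^q$ satisfies
\begin{equation}\label{eq:lyap}
 F_{k+1}\le F_k-ct^2(y_k^q+\gamma_k^q),\qquad F_k\le2|t|y_k^r+8C_1\gamma_k^q .
\end{equation}
\end{lemma}
\begin{proof}
The second inequality follows from $|\tilde u_k|\le2$ and \eqref{eq:scales}. For the first, let $V_k:=\|\tilde u_k\|_q^q$ and $\xi:=e^{ith}u_k(X)-m_{k+1}$. Then $\E[\xi\mid X']=\tilde u_{k+1}(X')$. Apply the lower bound of Lemma~\ref{lem:elem}(a) with $a=\tilde u_{k+1}(X')$ and $b=\xi-a$. The linear term has mean zero, so
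\begin{equation}\label{eq:lower}
 \E|\xi|^q\ge V_{k+1}+cE_k .
\end{equation}
On the other hand, $|\xi|=|\tilde u_k(X)+\zeta|$ with
\[
 \zeta:=m_k-m_{k+1}+m_{k+1}(1-e^{-ith}).
\]
Put $b_k:=\gamma_k+\delta y_k$. By \eqref{eq:psi}, \eqref{eq:cov} and \eqref{eq:gamma}, we have $|m_k-m_{k+1}|\le8t^2b_k$ and $\gamma_{k+1}\le8b_k$. Thus $|\zeta|\le8b_k|t|(1+|h|)$. We use the upper bound of Lemma~\ref{lem:elem}(a), the relations $\E[|h|\mid X]\le4$ and $\E[h^2\mid X]=v(X)$, and H\"older's inequality:
\begin{align*}
 \E|\xi|^q&\le V_k+C\big(b_k|t|\,\|\tilde u_k\|_r^r+b_k^2t^2\|\tilde u_k\|_r^{r-1}\|1+v\|_r+b_k^q|t|^qL\big)\\
 &\le V_k+C\delta t^2\big(b_ky_k^{q-1}+b_k^2y_k^{q-2}+b_k^q\big).
\end{align*}
Combining this with \eqref{eq:lower}, Lemma~\ref{lem:diss} and $\gamma_k\le b_k$ gives
\[
 \frac{V_{k+1}-V_k}{\delta t^2}\le-cy_k^q+C\big(b_ky_k^{q-1}+b_k^2y_k^{q-2}+b_k^q\big).
\]
By Young's inequality the right-hand side is at most $-2c_1y_k^q+\frac14C_1b_k^q$, where $c_1,C_1>0$ depend only on $q$. Since $b_k^q\le4(\gamma_k^q+\delta^qy_k^q)$, for small $\delta_0$ we get
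\[
 \delta^{-1}(V_{k+1}-V_k)\le t^2(C_1\gamma_k^q-c_1y_k^q).
\]
Finally, \eqref{eq:gamma} reads $\gamma_{k+1}\le\lambda\gamma_k+(1-\lambda)32\delta y_k$. By convexity,
\[
 8C_1(\gamma_{k+1}^q-\gamma_k^q)\le2C_1t^2\big((32\delta y_k)^q-\gamma_k^q\big).
\]
Add the last two inequalities and choose $\delta_0$ so that also $2C_1(32\delta_0)^q\le c_1/2$.
\end{proof}

From now on $\delta_0$ is fixed. Put $\omega_n:=(1+nt^2)^{-r/q}$ and note that $\lambda^{n/(2q)}\le C\omega_n$.

\begin{proposition}\label{prop:cf}
For all $n\ge0$ and all $u_0$ with $|u_0|\le1$ we have $|m_n-m_0\varphi^n|\le C\delta\omega_n$.
\end{proposition}
\begin{proof}
By \eqref{eq:lyap} and $\gamma_k\le1$ we have $F_{k+1}\le F_k-ct^2F_k^{q/r}$. Since $q/r=1+1/r$, Lemma~\ref{lem:elem}(b) gives $F_k\le C(kt^2)^{-r}$.

Let $k_0:=\lceil1/|t|\rceil$. We claim that $F_{k_0}\le C$. If $F_{k_0}\ge16C_1$, then monotonicity of $F_k$ and \eqref{eq:lyap} give $F_j\le4|t|y_j^r$ for all $j\le k_0$. So Lemma~\ref{lem:elem}(b) applies with $\theta=c|t|^{2-q/r}$ and yields $F_{k_0}\le C|t|$. This proves the claim. Summing \eqref{eq:lyap}, we conclude that
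\begin{equation}\label{eq:tail}
 t^2\sum_{k\ge j}y_k^q\le CF_j\le C(1+jt^2)^{-r}\qquad\text{for all }j\ge k_0 .
\end{equation}

By \eqref{eq:duhamel} and \eqref{eq:cov} it suffices to show that $t^2\sum_{k<n}\lambda^{n-1-k}y_k\le C\omega_n$. We have $y_k\le2/|t|$ and $k_0\le2/|t|$, so the terms with $k<k_0$ contribute at most $4\lambda^{n-k_0}\le C\omega_n$. For the other terms we use H\"older's inequality and $t^2\sum_{i\ge0}\lambda^i=4$. Splitting at $j:=\max\{k_0,\lfloor n/2\rfloor\}$, we obtain
\begin{align*}
 \Big(t^2\sum_{k_0\le k<n}\lambda^{n-1-k}y_k\Big)^q
 &\le Ct^2\sum_{k_0\le k<n}\lambda^{n-1-k}y_k^q\\
 &\le C\lambda^{n/2}\,t^2\sum_{k\ge k_0}y_k^q+Ct^2\sum_{k\ge j}y_k^q .
\end{align*}
By \eqref{eq:tail} this is at most $C\omega_n^q$.
\end{proof}

We allow two kinds of start. Let $\bar\alpha(x):=\int\alpha(x,y)P(x,\d y)$, which is positive on $G_+$.

\begin{assumption}\label{ass:start}
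One of the following holds with $\Gamma<\infty$.
\begin{enumerate}[(i)]
\item $X_1\sim\eta$ with $\eta\le\Gamma\mu$.
\item $X_1=x\in G_+$ and $\Gamma=\bar\alpha(x)^{-2}\big(1+\sup_yp(y,x)/\pi(x)\big)$.
\end{enumerate}
\end{assumption}

If $p$ is bounded, as for Gaussian random walk and Langevin proposals, then (ii) covers every $x\in G_+$.

\begin{lemma}\label{lem:linear}
Under \eqref{eq:standing} and Assumption~\ref{ass:start},
\[
 \sup_z|\P(M_n\le z\sqrt n)-\Phi(z)|\le C\,\Gamma L\,n^{1-q/2}.
\]
\end{lemma}
\begin{proof}
We first show that, for $\delta\le\delta_0$,
\begin{equation}\label{eq:start}
 |\E e^{itM_n}-\varphi^n|\le C\Gamma\delta\omega_n .
\end{equation}
In case (i) this is Proposition~\ref{prop:cf} with $u_0=\Gamma^{-1}\d\eta/\d\mu$. In case (ii) let $g_n(y):=\E_ye^{itM_n}$. Conditioning on the first step and using \eqref{eq:identity}, we get $g_n(x)=ag_{n-1}(x)+\mu(ug_{n-1})$ with
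\[
 a:=\int e^{ith(x,y)}(1-\alpha(x,y))P(x,\d y),\qquad u(y):=\frac{e^{ith(x,y)}}{W(x,y)} .
\]
Here $|a|\le1-\bar\alpha(x)$ and $|u|\le\Lambda:=\sup_yp(y,x)/\pi(x)$. Moreover,
\[
 |a+\mu(u)-\varphi|=|\mu(\psi)-\psi(x)|\le8|t|\le8\delta .
\]
Proposition~\ref{prop:cf} with $u_0=u/\Lambda$ shows that $e_n:=|g_n(x)-\varphi^n|$ satisfies
\[
 e_n\le(1-\bar\alpha(x))e_{n-1}+C(1+\Lambda)\delta\omega_{n-1},\qquad e_0=0 .
\]
Now \eqref{eq:start} follows from $\omega_{n-j}\le(1+j)\omega_n$ and $\sum_{j\ge1}(1+j)(1-\bar\alpha(x))^{j-1}\le2\bar\alpha(x)^{-2}$.

Next, $|\varphi-e^{-t^2/2}|\le2\delta t^2$, and both numbers have modulus at most $\lambda$. Hence $|\varphi^n-e^{-nt^2/2}|\le2\delta nt^2\lambda^{n-1}\le C\delta\omega_n$. We apply \eqref{eq:Esseen} with $T:=(\delta_0/L)^{1/(q-2)}$. The integral there is at most
\[
 C\Gamma L\int_0^\infty\frac{t^{q-3}\,\d t}{(1+nt^2)^{r/q}}
 =C\Gamma L\,n^{1-q/2}\int_0^\infty\frac{s^{q-3}\,\d s}{(1+s^2)^{r/q}} .
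\]
The last integral is finite because $0<q-2\le1<2r/q$. We may assume $Ln^{1-q/2}\le\delta_0$, since otherwise the assertion is trivial. Then
$(T\sqrt n)^{-1}=(Ln^{1-q/2}/\delta_0)^{1/(q-2)}\le Ln^{1-q/2}/\delta_0$.
\end{proof}

\begin{theorem}\label{thm:BE}
Let $q\in(2,3]$, let $f\in L^1(\mu)$ with $0<\sigma<\infty$, and let Assumption~\ref{ass:start} hold. There is a constant $C_q$, depending only on $q$, such that for all $n\ge1$
\[
 \Delta_n:=\sup_{z\in\mathbb R}\Big|\P\Big(\frac{\sqrt n\,(A_n(f)-\mu(f))}{\sigma}\le z\Big)-\Phi(z)\Big|
 \le\frac{C_q\,\Gamma}{n^{q/2-1}}\Big(\frac{\nu(|h_f|^q)}{\sigma^q}+\nu(w^q)\Big).
\]
\end{theorem}
\begin{proof}
We may assume that $\sigma=1$ and $L:=\nu(|h_f|^q)+\nu(w^q)<\infty$. Let $b:=\nu(w^2)^{1/2}\in[1,L]$ and $z_0:=\sqrt n/(2b)$. For $|z|\le z_0$ put
\[
 \theta:=z/\sqrt n,\qquad h^\theta:=h_f-\theta(w-1),\qquad\sigma_\theta:=\nu((h^\theta)^2)^{1/2}.
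\]
Then $|\sigma_\theta-1|\le|\theta|b\le1/2$, and $h^\theta$ is admissible with constant $1+2|\theta|\le2$. So $h^\theta/\sigma_\theta$ satisfies \eqref{eq:standing}, with moments bounded by $CL$. By \eqref{eq:ratio},
\[
 M_n(h^\theta)-z\sqrt n=nD_n\,(A_n(f)-\mu(f)-\theta).
\]
Therefore, whether or not $D_n$ vanishes,
\[
 \{M_n(h^\theta)<z\sqrt n\}\subseteq\{\sqrt n\,(A_n(f)-\mu(f))\le z\}\subseteq\{M_n(h^\theta)\le z\sqrt n\}.
\]
By Lemma~\ref{lem:linear}, both outer events have probability within $C\Gamma Ln^{1-q/2}$ of $\Phi(z/\sigma_\theta)$. Further,
\[
 |\Phi(z/\sigma_\theta)-\Phi(z)|\le Cz^2e^{-2z^2/9}\,b/\sqrt n\le CL/\sqrt n .
\]
This proves the bound for $|z|\le z_0$. For $|z|>z_0$ it follows from the bound at $\pm z_0$, the monotonicity of distribution functions, and $\Phi(-z_0)\le1/z_0\le2L/\sqrt n$.
\end{proof}

\begin{remark}
For $P(x,\cdot)=\mu$ the theorem reduces to the classical Berry--Esseen inequality under $q$ moments, so its order in $n$ is optimal. For bounded $f$ the only moment condition is $\nu(w^q)<\infty$. This does not imply a spectral gap, since it allows $\bar\alpha$ to have essential infimum zero. Proposition~\ref{prop:sharp} shows that the order of the weight moment is sharp.
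\end{remark}

\subsection{Limit laws for infinite variance}

Recall the quantile $\tau(x)$ of the symmetrized weight $W(x,\cdot)$ from Lemma~\ref{lem:poincare}(c).

\begin{theorem}\label{thm:stable}
Let $f\in L^1(\mu)$, let $0<a_n\to\infty$, and put
\[
 \ell_n(x):=\int\min\Big\{\frac{h_f(x,y)^2}{a_n^2},\frac{|h_f(x,y)|}{a_n}\Big\}P(x,\d y).
\]
Assume that
\begin{align}
 &\sup_n\,n\,\mu(\ell_n)<\infty,\label{eq:C1}\\
 &n\,\mu(\ell_n\one_{\{\tau>\epsilon a_n\}})\to0\quad\text{for all }\epsilon>0.\label{eq:C2}
\end{align}
Let $(X_k^*,Y_k^*)$, $k\in\mathbb N$, be independent with law $\nu$. Then, for every initial distribution and every probability measure $Q$ on $\mathbb R$,
\[
 \frac n{a_n}(A_n(f)-\mu(f))\xrightarrow{\mathcal D}Q
 \quad\Longleftrightarrow\quad
 \frac1{a_n}\sum_{k=1}^nh_f(X_k^*,Y_k^*)\xrightarrow{\mathcal D}Q .
\]
\end{theorem}
\begin{proof}
Let $h=h_f$, $u_0=1$ and $t=\theta/a_n$ for a fixed $\theta\in\mathbb R$. By \eqref{eq:ratio}, Slutsky's theorem, L\'evy's continuity theorem and Lemma~\ref{lem:cf}, it suffices to show that $\sum_{k<n}|\mu(\tilde u_k\psi)|\to0$. In this proof $C$ denotes constants independent of $n$ and $\epsilon$.

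By \eqref{eq:psi}, $|\psi|\le C\ell_n$. Hence $\E|e^{ith}-1|^2=2\operatorname{Re}\mu(\psi)\le C/n$. From \eqref{eq:u} we get
\[
 \E|e^{ith}u_k(X)-u_{k+1}(X')|^2=\|u_k\|_2^2-\|u_{k+1}\|_2^2,
\]
and these terms sum to at most one. Therefore $\sum_{k<n}\E|u_k(X)-u_{k+1}(X')|^2\le C$. Lemma~\ref{lem:poincare}(c) provides numbers $z_k$ with $|z_k|\le2$ and
\[
 \sum_{k<n}\mu(|u_k-z_k|^2/\tau)\le C .
\]
With $\chi:=\ell_n+\mu(\ell_n)$ we have
\[
 |\mu(\tilde u_k\psi)|=\big|\mu\big((u_k-z_k)(\psi-\mu(\psi))\big)\big|\le C\mu(|u_k-z_k|\chi).
\]
We split the integral at $\tau=\epsilon a_n$ and use the Cauchy--Schwarz inequality on the lower part:
\[
 \sum_{k<n}\mu(|u_k-z_k|\chi)\le C\big(\epsilon a_n\,n\,\mu(\chi^2)\big)^{1/2}+3n\,\mu(\chi\one_{\{\tau>\epsilon a_n\}}).
\]
Admissibility gives $a_n\chi\le2\kappa$, so the first term is at most $C\sqrt\epsilon$ by \eqref{eq:C1}. The second tends to zero by \eqref{eq:C1}, \eqref{eq:C2} and $\mu(\tau>\epsilon a_n)\to0$. Let $\epsilon\to0$.
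\end{proof}

\begin{remark}
If $\sigma^2<\infty$ and $a_n=\sqrt n$, both conditions hold by dominated convergence, and we recover \eqref{eq:RS}. Condition \eqref{eq:C1} concerns only the law of $h_f$ under $\nu$. It holds whenever this law is in the domain of attraction of a stable law of index in $(1,2]$ with norming sequence $a_n$, see \cite[Section~XVII.5]{Fe}. Since $\ell_n\le\kappa/a_n$, condition \eqref{eq:C2} follows from
\begin{equation}\label{eq:C3}
 \frac n{a_n}\,\mu(\tau>\epsilon a_n)\to0\quad\text{for all }\epsilon>0.
\end{equation}
Example~\ref{ex:trap} shows that \eqref{eq:C2} cannot be omitted.
\end{remark}

\subsection{Mean squared error}

For $X_1\sim\mu$ and bounded $f$, \cite[Theorem~20]{RS} bounds $n\,\E|A_n(f)-\mu(f)|^2$ by $4\|f\|_\infty^2\nu(w^2)$. It is conjectured in \cite[Remark~21]{RS} that $\sigma^2$ is also an upper bound. This question has an elementary answer.

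\begin{proposition}\label{prop:mse}
Let $X_1\sim\mu$ and let $f$ be bounded.
\begin{enumerate}[(a)]
\item For each fixed $n$, the ratio $n\,\E|A_n(f)-\mu(f)|^2/\sigma^2$ can be arbitrarily large.
\item If $\nu(w^2)<\infty$, then $n\,\E|A_n(f)-\mu(f)|^2\to\sigma^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{To (a):} Take $G=\{0,1\}$, $\mu(\{1\})=\epsilon$, uniform proposals and $f(x)=x$. Then $\sigma^2=4\epsilon^2(1-\epsilon)^2$. With probability $2^{-n}$ all proposals equal $1$, and then the error is $1-\epsilon$. So the ratio is at least $n2^{-n}/(4\epsilon^2)$.

\textbf{To (b):} By \eqref{eq:ratio},
\[
 \sqrt n\,(A_n(f)-\mu(f))=M_n(h_f)/\sqrt n+(A_n(f)-\mu(f))\,\sqrt n\,(1-D_n).
\]
The first term has second moment $\sigma^2$. The variable $\sqrt n(1-D_n)$ has second moment $\nu(w^2)-1$. By the CLT for stationary ergodic martingale differences it converges to a normal law with this variance. Hence its square is uniformly integrable. As $A_n(f)-\mu(f)$ is bounded and tends to zero in probability, the second term tends to zero in $L^2$.
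\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The Gaussian random walk}

\begin{theorem}\label{thm:gauss}
Let $\mu=\mathcal N(0,I_d)$, $P(x,\cdot)=\mathcal N(x,s^2I_d)$ and $f(y)=y_1$. Start the chain at any point, and put $\beta:=(s^2+\sqrt{s^4+4})/2$.
\begin{enumerate}[(a)]
\item If $s^2<3/2$, then $\beta\in(1,2)$, and
\[
 n^{1-1/\beta}(\log n)^{-(d+\beta-2)/(2\beta)}A_n(f)
\]
converges to a non-degenerate symmetric $\beta$-stable law.
\item If $s^2=3/2$, then $\sqrt n\,(\log n)^{-(d+2)/4}A_n(f)$ converges to a non-degenerate centered normal law.
\item If $s^2>3/2$, then $\beta>2$, and $\Delta_n=O(n^{1-q/2})$ for all $q\in(2,3]$ with $q<\beta$. In particular, $\Delta_n=O(n^{-1/2})$ if $s^2>8/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $s^2=\beta-1/\beta$. Under $\nu$ we have $y=x+s\xi$ with independent standard normal vectors $x$ and $\xi$, and $w=s^d\exp((|\xi|^2-|y|^2)/2)$. The quadratic form $\xi_j^2-(x_j+s\xi_j)^2$ has trace $-s^2$ and determinant $-1$, so its eigenvalues are $1/\beta$ and $-\beta$. After a rotation in each plane $(x_j,\xi_j)$,
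\[
 w=s^d\exp\Big(\frac{|U|^2}{2\beta}-\frac{\beta|V|^2}{2}\Big),\qquad y=aU+bV,
\]
with independent standard normal vectors $U$ and $V$. An eigenvector for $1/\beta$ satisfies $x_j+s\xi_j=-x_j/\beta\ne0$, so $a\ne0$. Both $w$ and $h_f=wy_1$ have moments of all orders below $\beta$, and (c) follows from Theorem~\ref{thm:BE}.

Let $S:=|U|^2/2$, which has a Gamma distribution with shape $d/2$. Then
\[
 h_f=\sqrt S\,e^{S/\beta}\zeta_1+e^{S/\beta}\zeta_2,
\]
where $\zeta_1,\zeta_2$ are bounded functions of $(U/|U|,V)$. They are independent of $S$, and $\zeta_1\ne0$ almost surely. Below, $c$ denotes positive constants depending on $d$ and $s$. From $\P(S>z)\sim cz^{d/2-1}e^{-z}$ we get, as $z\to\infty$,
\[
 \P(\sqrt S\,e^{S/\beta}>z)\sim cz^{-\beta}(\log z)^{(d+\beta-2)/2},\qquad
 \P(e^{S/\beta}>z)\sim cz^{-\beta}(\log z)^{(d-2)/2}.
\]
By Breiman's lemma \cite{Br}, an independent bounded factor $\zeta$ multiplies a regularly varying tail of index $-\beta$ asymptotically by $\E|\zeta|^\beta$. So the second summand of $h_f$ has a negligible tail, and
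\[
 \nu(|h_f|>z)\sim cz^{-\beta}(\log z)^{(d+\beta-2)/2}.
\]
Moreover, $h_f$ is symmetric. For $\beta<2$ it is therefore attracted to a symmetric $\beta$-stable law with $a_n=n^{1/\beta}(\log n)^{(d+\beta-2)/(2\beta)}$. For $\beta=2$ we have $\nu(h_f^2\one_{\{|h_f|\le z\}})\sim c(\log z)^{d/2+1}$, so it is attracted to a normal law with $a_n=\sqrt n(\log n)^{(d+2)/4}$. In both cases \eqref{eq:C1} holds; see \cite[Section~XVII.5]{Fe}.

It remains to check \eqref{eq:C3}. We have $W(x,y)\le s^d\exp(|x-y|^2/(2s^2))$. If the centered ball of radius $R$ has $\mu$-measure $3/4$, then $\tau(x)\le s^d\exp((|x|+R)^2/(2s^2))$. Hence $\mu(\tau>z)\le z^{-s^2+o(1)}$. Since $n/a_n=a_n^{\beta-1+o(1)}$ and $s^2>\beta-1$, condition \eqref{eq:C3} holds. Theorem~\ref{thm:stable} gives (a) and (b).
\end{proof}

\begin{remark}
The step size $s=2.38/\sqrt d$ recommended for the path average \cite{RR} falls under (a) for all $d\ge4$. Up to logarithms the error of $A_n(f)$ is then $n^{-(1-1/\beta)}$, and $1-1/\beta\sim2.38^2/(2d)$ as $d\to\infty$. The threshold $3/2$ does not depend on $d$. This is consistent with the numerical finding of \cite[Section~4.2]{RS} that good step sizes for $A_n$ do not shrink with the dimension.
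\end{remark}

\subsection{Sharpness of the assumptions}

\begin{proposition}\label{prop:sharp}
Let $2<q'<q\le3$, $G=\{-1,0,1\}$ and $f(x)=x$. There are targets and proposals, depending on $n$, for which $\sigma\to1$ and $\nu(|h_f|^q)+\nu(w^{q'})\le5$, whereas $n^{q/2-1}\Delta_n\to\infty$ in stationarity.
\end{proposition}
\begin{proof}
Let $r=q-1$ and $a:=r/(q'-1)\in(1,2)$. Choose $b\in(1/(1+a),1/2)$ such that $1-b(r+a)>1-q/2$. This is possible because the inequality holds at $b=1/(1+a)$. Put $v:=n^b$, $T:=v^a$ and $\epsilon:=v^{-r}$. Then $T/v$, $n/T$ and $vT/n$ are positive powers of $n$. Moreover,
\begin{equation}\label{eq:visit}
 n\epsilon/T\le1,\qquad n^{q/2-1}\cdot n\epsilon/T\to\infty .
\end{equation}
For large $n$ and $x,y\in\{-1,1\}$ define
\[
 \mu(\{y\})=\frac{1-\epsilon}2,\qquad P(x,\{y\})=\frac{1-\epsilon/T}{2},\qquad P(0,\{y\})=\frac{1-\epsilon}{2v},
\]
and put the remaining mass of each measure on $0$. Then $w(x,0)=T$, $w(0,y)=v$, and all other weights are at most one. By \eqref{eq:change} we get $\nu(|h_f|^q)\le2$, $\nu(w^{q'})\le3$ and $\sigma\to1$.

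Let $\mathcal E$ be the event that the chain first visits $0$ at a time in $[2,n/2]$. Proposals of $0$ are always accepted, so $\P(\mathcal E)\ge cn\epsilon/T$. From $0$, a non-zero proposal is accepted with probability $v/T$. Given $\mathcal E$, the first $N:=\lfloor T/(2v)\rfloor$ such proposals are therefore all rejected with probability at least $1/2$. In that case they take at most $T=o(n)$ steps in expectation. Also $\E[D_n\mid\mathcal E]\le1+T/n\le2$. By Markov's inequality, for large $n$ the following has conditional probability at least $1/5$: $D_n\le8$, and $M_n(h_f)$ contains at least $N$ summands of modulus $v$.

Given $(|X_k|,|Y_k|)_{k\ge1}$, the signs of the non-zero summands are independent and symmetric. On the event just described, the Paley--Zygmund inequality thus gives $|M_n(h_f)|\ge v\sqrt{N/2}$ with conditional probability at least $1/12$. Hence
\[
 \P\big(\sqrt n\,|A_n(f)|\ge c\sqrt{vT/n}\big)\ge cn\epsilon/T .
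\]
The corresponding normal probability decays faster than any power of $n$. The claim follows from \eqref{eq:visit}.
\end{proof}

\begin{example}\label{ex:trap}
Let $G=\mathbb N$, $\mu(\{j\})\propto\max\{j,2\}^{-3/2}$ and $f=\one_{\{1\}}-\one_{\{2\}}$. From $j$, propose each of $1$ and $2$ with probability $1/(4j)$, each $k\ge4$ with probability $2^{-k}$, and $3$ otherwise. Then $h_f(j,1)=-h_f(j,2)=4j\mu(\{1\})$, and $h_f$ vanishes elsewhere. So $\nu(|h_f|>z)\sim cz^{-3/2}$. With $a_n=n^{2/3}$, condition \eqref{eq:C1} holds and the independent sums have a non-degenerate stable limit.

Now start the chain at $1$. With probability $1-O(1/n)$, no state above $2\log_2n$ is proposed in the first $n$ steps. On this event $M_n(h_f)$ equals
\[
 \sum_{k=1}^nh_f(X_k,Y_k)\one_{\{X_k\le2\log_2n\}},
\]
a martingale with variance $O(n\log^2n)$. Hence $(n/a_n)A_n(f)\to0$ in probability. The conclusion of Theorem~\ref{thm:stable} therefore fails without \eqref{eq:C2}.
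\end{example}

\section{Conclusion}\label{sec:concl}

The CLT of \cite{RS} holds exactly when its variance is finite. Under moments of order $q\in(2,3]$, the normal approximation has the same order of accuracy as for independent samples. No mixing assumption is needed, because the weights of the estimator also control the MH kernel. For infinite variance the agreement with independent sampling can fail, but it persists under \eqref{eq:C1} and \eqref{eq:C2}, which cover the Gaussian random walk on a standard normal target. We have not tracked the numerical value of $C_q$, and we do not know which limit laws can occur when \eqref{eq:C2} fails.

\end{document}
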